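# Kalman Filters in Hindsight: Overfitting by Process Noise and the Limits of On-Line Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozdoba, Marecek, Tchrakian and Mannor showed that an on-line algorithm can compete, on every bounded sequence, with any finite family of observable Kalman filters with non-degenerate process noise. We ask how well the best of *all* such filters of dimension $n$ predicts a given sequence.

In dimension one, the best filter can be matched on-line with logarithmic regret. In dimension three, it predicts everything. With the dynamics and the observation noise fixed in advance, a choice of process noise makes all errors after the first arbitrarily small, on any finite sequence whose first term is non-zero. Dimension two is critical. On white noise of unit variance, the best average error converges to $r^2$, where $r$ is the least modulus of a real zero of the power series formed from the observations.

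Sublinear regret is thus possible only for $n=1$. For contractive systems whose process noise is at most $K$ times the observation noise, we show that the minimax regret over $T$ steps has order $\min\{T,n\log K\}$, for $n\ge3$ and large $K$.

## 1 Introduction

A linear dynamical system (LDS) of small dimension has few parameters, and its Kalman filter is linear and causal. The best such filter in hindsight therefore looks like a modest benchmark for a forecaster. In particular, one would not expect it to predict coin tosses.

Let $\mathcal K_n$ be the class of observable systems of dimension $n$ with positive observation noise and positive definite process noise. For $L\in\mathcal K_n$, let $E(L,T)$ be the total squared error of its Kalman filter on observations $Y_1,\dots,Y_T$. The filter starts from mean zero and identity covariance. Kozdoba et al. (2019) proved that each of these filters forgets the past exponentially fast. They deduced that, for every *finite* $S\subset\mathcal K_n$, on-line auto-regression has average error at most
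$$\min_{L\in S}E(L,T)/T+\varepsilon+o(1)$$
on every bounded sequence. Their algorithm does not depend on the cardinality of $S$, which suggests that finiteness is a technical assumption.

We show that it is not. The table gives the minimax regret against all of $\mathcal K_n$ on sequences in $[-1,1]$. It also gives the almost sure limit of $\inf_{L\in\mathcal K_n}E(L,T)/T$ on independent fair signs.

| Dimension | Minimax regret | Best average error on coin tosses |
|---|---|---|
| $n=1$ | $O(\log T)$ | $1$ |
| $n=2$ | between $T-1$ and $T$ | $r^2\in[1/4,1)$ |
| $n\ge3$ | between $T-1$ and $T$ | $0$ |

Here $r$ is the least modulus of a real zero of $\sum_t Y_tz^{t-1}$. The limit in dimension two is therefore random.

The cause is the transient of the filter. Before the Riccati recursion converges, the filter can run an unstable recursion for a long time. If the parameters are tuned so that the data do not excite the unstable direction, then each error is a small combination of present and *future* observations.

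A lower bound on the process noise does not prevent this, and our three-dimensional examples have $W\ge I$. For contractive dynamics an *upper* bound does prevent it, and no lower bound is then needed. This contrasts with exponential forgetting, which can fail when the process noise vanishes.

Theorem 1 gives the interpolation result in dimension three, and Theorem 4 gives the formula in dimension two. Theorem 8 decides for which $n$ the class is learnable. Theorem 9 determines the cost of large process noise. That cost is linear in $n$, although the noise covariance has order $n^2$ free entries.

## 2 Literature

The closest work is Kozdoba et al. (2019), from which we take the benchmark, the initialization and the class $\mathcal K_n$. It follows work on improper learning by Anava et al. (2013) and Hazan, Singh and Zhang (2017).

Ghai et al. (2020), Tsiamis and Pappas (2020), and Rashidinejad, Jiao and Russell (2020) obtain polylogarithmic regret against the Kalman filter of the system that generates the data. That comparator is not chosen in hindsight. Pai and Zheng (2026) obtain regret $O(\log^2T)$ under adversarial noise against the best observer in hindsight, among observers with a fixed, strongly stabilizing gain. Ye et al. (2026) prove a linear lower bound for estimating the hidden state, which the outputs do not identify. Our lower bounds concern the outputs themselves, and our upper bounds cover time-varying filters with no stability margin. We know of no earlier determination of the hindsight error of $\mathcal K_n$, or of its learnability.

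Several ingredients are classical. The noise of a non-invertible moving average can be recovered from future observations (Brockwell and Davis, 1991). The upper bound in Theorem 4 uses an all-pass model, of the kind studied by Breidt, Davis and Trindade (2001). The reduction to a banded covariance is due to Ansley (1979). Dasgupta and Sontag (1996) applied sign-pattern counting to linear systems. It is also known that one real parameter can defeat on-line learning (Littlestone, 1988) and can fit arbitrary data through a chaotic map (Piantadosi, 2018). Here such behavior occurs in the ordinary Kalman filter, and we determine its extent.

## 3 Preliminaries

A system $L=(G,F,v,W)$ defines the Gaussian process
$$\phi_t=G\phi_{t-1}+\omega_t,\qquad X_t=F'\phi_t+\nu_t,\qquad t\ge1,$$
where $\phi_0\sim N(0,I)$, $\omega_t\sim N(0,W)$ and $\nu_t\sim N(0,v)$ are independent. We write $X_t$ for this process and $Y_t$ for the data, which need not come from it. Let $\Sigma_t$ be the covariance of $X_{\le t}=(X_1,\dots,X_t)$, and set
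$$f_t=\mathbb E(X_t\mid X_{<t}=Y_{<t}),\quad Q_t=\operatorname{Var}(X_t\mid X_{<t}),\quad e_t=Y_t-f_t,\quad E(L,T)=\sum_{t\le T}e_t^2 .$$
Thus $f_t$ is the Kalman forecast, and $f_1=0$.

We identify a sequence with its series $Y(z)=\sum_{t\ge1}Y_tz^{t-1}$. The lower triangular Toeplitz matrix of multiplication by $c(z)$ is $\mathcal T(c)$, with size given by the context. The Euclidean norm is $|\cdot|$, and $C$ denotes absolute constants.

**Gaussian identities.** The Cholesky factorization gives
$$J_t:=\sum_{s\le t}\frac{e_s^2}{Q_s}=Y_{\le t}'\Sigma_t^{-1}Y_{\le t},\qquad \det\Sigma_t=\prod_{s\le t}Q_s. \tag{1}$$
If $\Sigma_t=NN'$ and $Y_{\le t}=Nu$, then $J_t\le|u|^2$. For every linear functional $\lambda$,
$$\lambda(Y_{\le t})^2\le J_t\operatorname{Var}\lambda(X_{\le t}). \tag{2}$$
Also, $Q_t=\min\{h'\Sigma_th:h_t=1\}$, and the minimizer satisfies $e_t=h'Y_{\le t}$. Hence $Q_t$ is monotone in $\Sigma_t$. If $\Sigma_t\ge I$, the weights of $f_t$ are at most $\sqrt{Q_t}$ in modulus.

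**Systems at rest.** Suppose a process is a sum of causal time-invariant filters applied to independent white noises that start at time $1$. Then its $Q_t$ is non-decreasing, because conditioning on the noises at time $1$ leaves a copy of the process, delayed by one step and with a known mean. This applies to an LDS with $\phi_0=0$.

**Degenerate systems.** Allow any $G,F$, any $v\ge0$, $W\ge0$, and any initial covariance $C_0\ge0$, provided $\Sigma_T$ is invertible. This $\Sigma_T$ is a limit of covariances from $\mathcal K_n$: perturb the parameters, and then change coordinates to make $C_0=I$. By continuity, degenerate systems may be used to bound infima and suprema over $\mathcal K_n$.

**Differencing.** Let $a(z)=\det(I-zG)=\sum_{j=0}^na_jz^j$. By the Cayley–Hamilton theorem, for $t>n$ the variable $U_t=\sum_ja_jX_{t-j}$ depends only on the noises at times $t-n,\dots,t$. These variables form a stationary sequence. Its spectral density $p$ is a trigonometric polynomial of degree at most $n$, and we write $\Gamma_\ell(p)$ for its $\ell\times\ell$ Toeplitz covariance.

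For $m>n$, let $\Delta$ be the $(m-n)\times m$ matrix that maps $(X_{\tau+1},\dots,X_{\tau+m})$ to $(U_{\tau+n+1},\dots,U_{\tau+m})$. For the data window $y=(Y_{\tau+1},\dots,Y_{\tau+m})$ we have
$$\sum_{t=\tau+1}^{\tau+m}\frac{e_t^2}{Q_t}\ \ge\ y'\Delta'\,\Gamma_{m-n}(p)^{-1}\Delta y. \tag{3}$$
Indeed, the left side is $(y-\mu)'V^{-1}(y-\mu)$, where $\mu$ and $V$ are the mean and covariance of the window given the past. The differenced window is independent of the past, so $\Delta\mu=0$ and $\Delta V\Delta'=\Gamma_{m-n}(p)$. Now use $V^{-1}\ge\Delta'(\Delta V\Delta')^{-1}\Delta$.

## 4 Overfitting by Process Noise

Let $L_W$ be the observable system with
$$G(x_1,\dots,x_n)=(x_2,\dots,x_n,0),\qquad F=(1,0,\dots,0)',\qquad v=1.$$
Only the process noise $W$ is free.

**Theorem 1 (Interpolation).** *Let $n\ge3$. For every $T$ and every real sequence with $Y_1\ne0$,*
$$\inf_{W\ge I}E(L_W,T)=Y_1^2 .$$

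The error $Y_1^2$ is unavoidable, since $f_1=0$. We first prove a quantitative statement, which is also used in Section 6.

**Lemma 2.** *Let $n\ge3$, $d=n-2$, $m\ge2$ and $0<\delta\le1/4$. Suppose that $Y_1=1$ and that $Y_t=0$ for $t>m$. There is $W\ge I$ with*
$$\|W\|\le768\,n^2|Y|^8\,\delta^{-4-4m/d}$$
*such that the errors of $L_W$ satisfy*
$$\sum_{t=2}^me_t^2\le6\delta^2|Y|^2,\qquad \sum_{t>m}e_t^2\le24 .$$

*Proof.* For $t\ge2$ put $\xi_t=\sum_{k\ge0}\delta^kY_{t+kd}$. Then $Y_t=\xi_t-\delta\xi_{t+d}$, the sequence $\xi$ vanishes after time $m$, and
$$|\xi|^2\le(1-\delta)^{-2}(|Y|^2-1)\le2(|Y|^2-1).$$
Define
$$c(z)=1+\sum_{t=2}^{d+1}\xi_tz^{t-1},\qquad w(z)=z(z^d-\delta),\qquad \zeta(z)=\sum_{j\ge1}\xi_{j+d+1}z^{j-1}.$$
Comparing coefficients gives
$$Y(z)=c(z)+w(z)\zeta(z). \tag{4}$$

Regard $c$ and $w$ as vectors in $\mathbb R^n$, and set
$$\beta=2\delta^{-1-m/d},\qquad \alpha=4n|Y|^4\beta^2,\qquad W=I+\alpha cc'+\alpha^2ww'.$$
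Since $|c|^2\le2|Y|^2$, we have $\|W\|\le3\alpha^2$, which is the stated bound. A noise vector $u$ injected at time $j$ contributes $z^{j-1}u(z)$ to $X(z)$. Therefore
$$\Sigma_T=D+\alpha\,\mathcal T(c)\mathcal T(c)'+\alpha^2\,\mathcal T(w)\mathcal T(w)',$$
where $D$ collects $\nu$, $\phi_0$ and the identity part of $W$. The matrix $D$ is diagonal, with $D_{11}=3$ and $D\le(n+1)I$. The first two terms together have norm at most $4\alpha n|Y|^2$. In particular, $Q_t\le\operatorname{Var}X_t\le3\alpha^2$ for all $t$.

By (4), $J_T\le1/\alpha+|\zeta|^2/\alpha^2$. Since $J_1=1/(\alpha+3)$, for every $T$ we get
$$\alpha^2(J_T-J_1)\le|\zeta|^2+3. \tag{5}$$

Let $B=\mathcal T(z^d-\delta)$ have size $m-1$. Expanding $1/(z^d-\delta)$ in a geometric series gives $\|B^{-1}\|\le\beta$. With $\gamma=|Y|^{-2}\le1$, the choice of $\alpha$ yields
$$\operatorname{Cov}(X_2,\dots,X_m)\le\alpha^2BB'+4\alpha n|Y|^2I\le(1+\gamma)\alpha^2BB'. \tag{6}$$
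The diagonal of $B$ is $-\delta$, so $Q_t\le2\alpha^2\delta^2$ for $2\le t\le m$. Together with (5), this gives
$$\sum_{t=2}^me_t^2\le2\delta^2(|\zeta|^2+3)\le6\delta^2|Y|^2.$$

For the later errors, let $\bar c$ be the vector of coefficients of $z,\dots,z^{m-1}$ in $c$. Given $X_1=1$, the vector $(X_2,\dots,X_m)$ has mean $\alpha\bar c/(\alpha+3)$, and its covariance still satisfies (6). By (4), the data differ from this mean by $B(\zeta+u)$, where $u=3B^{-1}\bar c/(\alpha+3)$ satisfies $|u|\le1/|Y|$. Hence
$$\alpha^2(J_m-J_1)\ge\frac{|\zeta+u|^2}{1+\gamma}\ge(1-\gamma)|\zeta|^2-2|\zeta||u|\ge|\zeta|^2-5 .$$
Subtracting this from (5) gives $\alpha^2(J_T-J_m)\le8$ for $T>m$. Since $Q_t\le3\alpha^2$, the second claim follows. ∎

*Proof of Theorem 1.* The forecasts are linear and causal, so we may scale $Y_1$ to $1$ and set $Y_t=0$ for $t>T$. The case $T=1$ is immediate. Otherwise, apply Lemma 2 with $m=T$ and let $\delta\to0$. ∎

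Replacing the squared error by the Gaussian likelihood does not give a well-posed fit either, if the whole system is free.

**Proposition 3.** *For every $T\ge2$ and every $Y\in\mathbb R^T$, the likelihood of $Y$ is unbounded on $\mathcal K_3$.*

*Proof.* Put $w(z)=(z-\delta)^2$ and divide: $Y(z)=c(z)+w(z)g(z)$ with $\deg c\le1$. Both $c$ and $g$ stay bounded as $\delta\to0$. Take the above $G,F$ with $n=3$, $v=0$ and $W=ww'$. Since $c$ lies in the range of $G$, we can choose $C_0$ with $GC_0G'=cc'$.

Then $\Sigma_T=\mathcal T(w)\mathcal T(w)'+cc'$, so $J_T\le1+|g|^2=O(1)$. The entries of $\mathcal T(w)^{-1}$ are $O(\delta^{-T-1})$, so
$$\det\Sigma_T=\delta^{4T}\bigl(1+|\mathcal T(w)^{-1}c|^2\bigr)=O(\delta^{2T-2})\to0 .$$
The likelihood $(2\pi)^{-T/2}(\det\Sigma_T)^{-1/2}e^{-J_T/2}$ therefore tends to infinity. ∎

## 5 Dimension Two and the Zeros of the Data

Call a sequence *white* if $\frac1T\sum_{t\le T}Y_tY_{t+k}$ tends to $1$ for $k=0$ and to $0$ for each $k\ge1$. An i.i.d. sequence of mean zero and variance one is white almost surely. A white sequence satisfies $Y_t=O(\sqrt t)$, so $Y(z)$ is analytic in the unit disc.

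**Theorem 4 (Hindsight Error in Dimension Two).** *Let $Y$ be white, with $Y_1\ne0$. Let $r$ be the least modulus of a zero of $Y(z)$ in the real interval $(-1,1)$, and let $r=1$ if there is none. Then*
$$\lim_{T\to\infty}\frac1T\inf_{L\in\mathcal K_2}E(L,T)=r^2 .$$

The main work is the lower bound. It must hold for systems that depend on $T$, including those with arbitrarily large $G$. We first show that a gain on white data requires $Q_t$ to stay below a certain level $\sigma^2$. We then show that this forces a zero of $Y(z)$.

Let $\mathcal M(h)=\exp\frac1{2\pi}\int_0^{2\pi}\log|h(e^{i\theta})|\,d\theta$ be the Mahler measure. It is continuous on polynomials of bounded degree. For $L\in\mathcal K_2$ put
$$M=\mathcal M(a)\ge1,\qquad \sigma^2=\mathcal M(p)/M^2 .$$

For every non-zero spectral density $p$ of degree at most two,
$$\mathcal M(p)^\ell\le\det\Gamma_\ell(p)\le C\ell^8\,\mathcal M(p)^\ell. \tag{7}$$
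To see this, use the Fejér–Riesz theorem to write $p=\mathcal M(p)|c|^2$, where $c(z)=(1-\rho_1z)(1-\rho_2z)$ and $|\rho_i|\le1$. Then $\Gamma_\ell(|c|^2)=\mathcal T(c)\mathcal T(c)'+VV'$, where $V$ has two columns and bounded norm. Since $\det\mathcal T(c)=1$ and $\|\mathcal T(c)^{-1}\|\le\ell^2$, (7) follows.

**Lemma 5.** *Let $Y$ be white and $0<\varepsilon<1/2$. For all large $T$, simultaneously for all $L\in\mathcal K_2$,*
$$\sum_{\varepsilon T<t\le T}\frac{e_t^2}{Q_t}\ge\frac{(1-2\varepsilon)T}{\sigma^2}.$$

*Proof.* Use windows of length $\ell+2$, and let $\Pi=\Delta'\Gamma_\ell(p)^{-1}\Delta\ge0$. We have $\Delta\Delta'=\Gamma_\ell(|a|^2)$. The arithmetic–geometric mean inequality and (7) give
$$\operatorname{tr}\Pi\ge\ell\left(\frac{\det\Gamma_\ell(|a|^2)}{\det\Gamma_\ell(p)}\right)^{1/\ell}\ge\frac{\ell\,(C\ell^8)^{-1/\ell}}{\sigma^2}.$$
Sum (3) over all windows contained in $(\varepsilon T,T]$. Each time belongs to at most $\ell+2$ windows. By whiteness, $\sum yy'\ge(1-\varepsilon-o(1))T\,I$, and this bound does not involve $L$. The sum in the statement is thus at least $(1-\varepsilon-o(1))T\operatorname{tr}\Pi/(\ell+2)$. Choose $\ell$ large in terms of $\varepsilon$. ∎

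We next put the system in a normal form. By observability, we may change coordinates so that
$$F=\binom10,\qquad G=\begin{pmatrix}-a_1&1\\-a_2&0\end{pmatrix},\qquad F'(I-zG)^{-1}=\frac{(1,z)}{a(z)}.$$
Call $L$ *generic* if $W_{12}\ne0$ in these coordinates. By continuity, generic systems have the same infimum of $E(L,T)$ as $\mathcal K_2$.

The process $U(z)=a(z)X(z)$ has the same conditional variances $Q_t$ as $X$. The process noise contributes a tridiagonal covariance to $U$. Its off-diagonal entries are $W_{12}$, its first diagonal entry is $W_{11}$, and its other diagonal entries are $\operatorname{tr}W$.

Let $q>0$ be the smaller root of $s^2-(\operatorname{tr}W)s+W_{12}^2$. This polynomial equals $-\det W<0$ at $s=W_{11}$, so its roots are distinct and $q<W_{11}$. Put $x=-q/W_{12}$. Then $0<|x|<1$ and $q(1+x^{-2})=\operatorname{tr}W$. Absorbing the excess $W_{11}-q$ into the contribution of $\phi_0$, we obtain the equality in law
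$$U(z)=\sqrt q\,(1-z/x)\,\xi(z)+a(z)\nu(z)+\zeta_1b_1(z)+\zeta_2b_2(z). \tag{8}$$
Here the $\xi_t$ and $\zeta_i$ are independent standard normal variables, independent of $\nu$. The polynomials $b_1,b_2$ have degree at most one, and $b_2(0)=0$. In particular,
$$p=q|1-z/x|^2+v|a|^2,\qquad Q_s\ge q\quad\text{for all }s. \tag{9}$$

**Lemma 6 (A Small Variance Forces a Zero).** *Let $Y$ be as in Theorem 4, and fix $0<\varepsilon<1/2$. Along a sequence $T\to\infty$, let $L=L_T\in\mathcal K_2$ be generic, with $E(L,T)\le2T$. Suppose that $Q_t\le(1-\varepsilon)\sigma^2$ for some $t=t_T\in(\varepsilon T,T]$. Then $\liminf q/\sigma^2\ge r^2$.*

*Proof.* Implied constants may depend on $\varepsilon$ and $Y$, but not on $L$.

*Step 1: the observation noise is negligible.* Delete the two $\zeta$ terms from (8). The resulting process $X$ is at rest, and it has covariance
$$\Sigma^\circ_t=vI+q\,\mathcal T(\psi)\mathcal T(\psi)',\qquad \psi=(1-z/x)/a.$$
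Its first $t$ conditional variances are non-decreasing, and hence are all at most $Q_t$. Thus
$$\det\Sigma_t^\circ\le(1-\varepsilon)^t\sigma^{2t}. \tag{10}$$

Reflect the zeros of $a$ out of the open unit disc, obtaining a real polynomial $\tilde a$ with $|\tilde a|=|a|$ on the circle and $|\tilde a(0)|=M$. The ratio $a/\tilde a$ is a finite Blaschke product, so $\|\mathcal T(a/\tilde a)\|\le1$. Replacing $a$ by $\tilde a$ can therefore only decrease the singular values of $\mathcal T(\psi)$. Hence
$$\det\Sigma_t^\circ\ge M^{-2t}\det(N_1+N_2),$$
where $N_1=q\,\mathcal T(1-z/x)\mathcal T(1-z/x)'$ and $N_2=v\,\mathcal T(\tilde a)\mathcal T(\tilde a)'$.

The trailing blocks of size $t-2$ of $N_1+N_2$ and $N_2$ are $\Gamma_{t-2}(p)$ and $v\Gamma_{t-2}(|a|^2)$. Schur complements are monotone, so (7) gives
$$\frac{\det(N_1+N_2)}{\det\Gamma_{t-2}(p)}\ge\frac{v^tM^{2t}}{v^{t-2}\det\Gamma_{t-2}(|a|^2)}\ge\frac{v^2M^4}{Ct^8}.$$
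Using (7) again, we find $\det\Sigma^\circ_t\ge\sigma^{2t}(v/\sigma^2)^2/(Ct^8)$. Comparison with (10) shows that $v/\sigma^2\to0$.

*Step 2: the position of $x$.* The factorization used for (7) shows that $p/\mathcal M(p)$ has bounded coefficients. Also, $v|a|^2/\mathcal M(p)\le16v/\sigma^2\to0$ on the circle. By (9) and the uniform continuity of $\mathcal M$ on bounded sets,
$$q/x^2=\mathcal M\bigl(q|1-z/x|^2\bigr)=(1+o(1))\,\sigma^2M^2. \tag{11}$$
Since $q\le Q_t\le(1-\varepsilon)\sigma^2$ and $M\ge1$, for large $T$ we have
$$|x|M\le1-\varepsilon/4,\qquad Q_t\le(1-\varepsilon/2)\,q/x^2. \tag{12}$$
Write $a(z)=(1-\lambda_1z)(1-\lambda_2z)$. Since $|\lambda_i|\le M$, it follows that
$$|a(x)|\ge\varepsilon^2/16,\qquad |a_1x|\le2,\qquad |a_2x^2|\le1. \tag{13}$$

*Step 3: the other terms of (8) nearly vanish at $x$.* Let $k(z)=k_0+k_1z+k_2z^2$ be one of $b_1$, $b_2$ and $\sqrt v\,a$. With $B=\mathcal T(1-z/x)$, the covariance of $U$ is at least $qBB'+kk'$. The leading minor of order $s$ of this matrix is $q^{s-1}(q+\sum_{j<s}u_j^2)$, where the $u_j$ are the coefficients of $k(z)/(1-z/x)$:
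$$u_0=k_0,\qquad u_1=(k_0+k_1x)/x,\qquad u_j=x^{-j}k(x)\quad(j\ge2).$$
Put $\theta=x^{-2}-1$ and $H=q+u_0^2+u_1^2$. Then $\sum_{j=2}^{t-2}u_j^2\le u_{t-1}^2/\theta$. By (1), monotonicity and (12),
$$\frac{u_{t-1}^2}{H+u_{t-1}^2/\theta}\le\frac{Q_t}q-1\le(1-\varepsilon/2)\,\theta .$$
Rearranging gives $u_{t-1}^2\le2\theta H/\varepsilon$. Therefore
$$k(x)^2\le\eta\bigl(q+k_0^2+(k_0+k_1x)^2\bigr),\qquad \eta=\frac2\varepsilon(1-\varepsilon/4)^{2t-6}.$$
The number $\eta$ is exponentially small in $T$. For $k=b_i$, the last square is $k(x)^2$ itself. For $k=\sqrt v\,a$, (13) gives $v\varepsilon^4/256\le\eta(q+10v)$. Thus, for large $T$,
$$b_1(x)^2\le2\eta\bigl(q+b_1(0)^2\bigr),\qquad b_2(x)^2\le2\eta q,\qquad v=O(\eta q). \tag{14}$$

*Step 4: the data nearly vanish at $x$.* Consider the linear functional
$$\lambda(X)=\sum_{s\le T}x^{s-1}U_s-\kappa U_1,\qquad \kappa=\frac{b_1(x)b_1(0)}{q+b_1(0)^2}.$$
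By (14), $\kappa^2\le2\eta$. The independent terms of (8) contribute to $\operatorname{Var}\lambda(X)$ as follows.

- Since $1-z/x$ vanishes at $x$, only $\xi_1$ and $\xi_T$ remain among the $\xi_j$. They contribute $q\kappa^2+qx^{2T-2}=O(\eta q)$.
- By (13), the coefficient of $\nu_j$ has modulus at most $4|x|^{j-1}+|\kappa|\mathbf 1_{j=1}$. These terms contribute $O(v)=O(\eta q)$.
- The coefficients of $\zeta_1$ and $\zeta_2$ are $qb_1(x)/(q+b_1(0)^2)$ and $b_2(x)$. Each contributes at most $2\eta q$.

By (9), $J_T\le E(L,T)/q\le2T/q$. So (2) gives $\lambda(Y)^2=O(\eta T)\to0$. On the other hand, by (12) and (13),
$$\lambda(Y)=\sum_{i=0}^2a_ix^i\sum_{s\le T-i}Y_sx^{s-1}-\kappa Y_1=a(x)Y(x)+o(1).$$
Since $|a(x)|\ge\varepsilon^2/16$, we conclude that $Y(x)\to0$. By (12), every limit point of $x$ is then a zero of $Y$ in $(-1,1)$. Hence $\liminf|x|\ge r$, and (11) completes the proof. ∎

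*Proof of Theorem 4.* We begin with the upper bound. If $r=1$, take $G=0$, whose forecasts are zero. Otherwise, let $x$ be a real zero with $|x|=r>0$. Take the degenerate system in the above coordinates with $a(z)=1-xz$, $v=0$, $C_0=0$ and $W=ww'$, where $w=(1,-1/x)'$. Its output is $X(z)=\xi(z)(1-z/x)/(1-xz)$, so its errors are given by
$$e(z)=\frac{1-xz}{1-z/x}\,Y(z). \tag{15}$$

The fraction has modulus $|x|$ on the unit circle. For $|z|>|x|$ it therefore has an expansion $\sum_{k\ge0}h_kz^{-k}$ with $\sum h_k^2=x^2$ and $h_k=O(|x|^k)$. Because $Y(x)=0$, the function $e(z)$ is analytic in the whole disc. Its Taylor series thus equals its Laurent series on $|x|<|z|<1$, which means that
$$e_t=\sum_{k\ge0}h_kY_{t+k}.$$
Whiteness gives $\frac1T\sum_{t\le T}e_t^2\to\sum h_k^2=r^2$. The exchange of limit and sum is justified by $\frac1T\sum_{t\le T}Y_{t+k}^2=O(1+k)$.

For the lower bound, choose a generic $L_T$ whose error is within $1$ of the infimum. By the upper bound, $E(L_T,T)\le2T$ for large $T$. For each such $T$, either $Q_s>(1-\varepsilon)\sigma^2$ throughout $(\varepsilon T,T]$, or the hypothesis of Lemma 6 holds. Since $Q_s\ge q$ always,
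$$\liminf_{T\to\infty}\ \min_{\varepsilon T<s\le T}Q_s/\sigma^2\ge\min\{1-\varepsilon,r^2\}.$$
Lemma 5 now gives $\liminf E(L_T,T)/T\ge(1-2\varepsilon)\min\{1-\varepsilon,r^2\}$. Let $\varepsilon\to0$. ∎

**Example 7 (Coin Tosses).** Let the $Y_t$ be independent fair signs. For $|x|<1/2$ the first term of $Y(x)$ dominates the rest, so $r\ge1/2$.

As $x\uparrow1$, the variable $\sqrt{1-x^2}\,Y(x)$ converges in law to $N(0,1)$. Hence the tail event $\limsup_{x\uparrow1}Y(x)=+\infty$ has probability at least $1/2$, and so has probability one. By symmetry, $\liminf_{x\uparrow1}Y(x)=-\infty$ almost surely as well. Thus $r<1$: almost every sequence of coin tosses is predicted, in hindsight, by a two-dimensional filter with a constant-factor gain.

## 6 An Algorithm and Regret Bounds

For a family $S$ of systems and a horizon $T\ge2$, the minimax regret is
$$\operatorname{Reg}_T(S)=\inf_{\text{algorithms}}\ \sup_{Y\in[-1,1]^T}\Bigl[\sum_{t\le T}(Y_t-\hat y_t)^2-\inf_{L\in S}E(L,T)\Bigr].$$
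Predicting zero shows that $\operatorname{Reg}_T(S)\le T$.

**Theorem 8 (Learnability).** *We have $\operatorname{Reg}_T(\mathcal K_1)\le C\log T$. For every $n\ge2$, we have $\operatorname{Reg}_T(\mathcal K_n)\ge T-1$.*

For $K\ge1$, let $S_n(K)$ consist of the systems in $\mathcal K_n$ with
$$\|G\|\le1,\qquad|F|\le1,\qquad v=1,\qquad W\le KI.$$
No quantitative observability, stability margin or lower bound on $W$ is imposed.

**Theorem 9 (The Cost of Process Noise).** *For all $n\ge1$ and $K\ge1$,*
$$\operatorname{Reg}_T(S_n(K))\le C\min\{T,\ n\log(KT)\}.$$
*If $n\ge3$ and $K\ge(8n)^{12}$, then*
$$\operatorname{Reg}_T(S_n(K))\ge\tfrac12\min\Bigl\{T,\ \frac{n\log_2K}{56}\Bigr\}-27 .$$
*The lower bound already holds for the systems $L_W$ with $I\le W\le KI$.*

When also $K\ge T$, the two bounds match up to absolute constants.

Both upper bounds use the same algorithm. It takes a finite set of linear forecasters, called experts, and clips their forecasts to $[-1,1]$. It then predicts their weighted average, with weights proportional to $\exp(-\frac18\,\text{past squared error})$. The squared loss is $\frac18$-exp-concave on $[-1,1]$, so the regret against $N$ clipped experts is at most $8\log N$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Clipping never increases an error. The next lemma supplies the finite set.

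**Lemma 10.** *Consider forecasters $\sum_{s<t}h_{ts}(\theta)Y_s$, for $t\le T$, indexed by $\theta\in\Theta\subset\mathbb R^d$. Suppose that each $h_{ts}$ is a ratio of polynomials of degree $O(T^2)$ whose denominator does not vanish on $\Theta$. Suppose also that $|h_{ts}|\le H$ on $\Theta$, where $H\ge1$. Then $\Theta$ has a subset of size $(HT)^{O(d)}$ with the following property. For every $\theta\in\Theta$, some member of the subset has clipped total error within $4$ of that of $\theta$, on all of $[-1,1]^T$.*

*Proof.* Any $N$ polynomials of degree at most $D$ in $d$ variables have at most $(8eDN)^d$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Goldberg and Jerrum, 1995). Apply this to the functions $h_{ts}-j/T^2$, each multiplied by its squared denominator, for integers $|j|\le HT^2+1$. Keep one parameter for each pattern that occurs on $\Theta$. Two parameters with the same pattern have weights within $T^{-2}$, and hence forecasts within $1/T$. The loss is $4$-Lipschitz on $[-1,1]$. ∎

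*Proof of Theorem 8.* Let $n=1$. Rescale the state so that $F=1$, which leaves four parameters $(G,v,W,C_0)$. By Cramer's rule, the weights $h_{ts}$ are rational in these parameters, of degree $O(T^2)$. With $R_t=Q_t-v$, $A_t=R_t/Q_t$ and $Z_t=Gv/Q_t$, the Kalman recursion reads
$$f_{t+1}=Z_tf_t+GA_tY_t,\qquad R_{t+1}=Z_t^2R_t+G^2A_t^2v+W\le G^2v+W .$$
By induction, $v\sum_sh_{ts}^2\le R_t$. If $W\le(G^2+1)v$, this gives $h_{ts}^2\le2G^2+1$. If $W>(G^2+1)v$, then $|Z_t|\le1$, and so $|h_{ts}|\le|G|$. Hence Lemma 10 applies to all systems with $|G|\le T$, with $H=2T$.

Now suppose $|G|>T$. We have $Q_t\ge W+v$ and $p=W+v|1-Gz|^2\le(W+v)(1+|G|)^2$. By (3),
$$E(L,T)\ge\frac{\sum_{t=2}^T(Y_t-GY_{t-1})^2}{(1+|G|)^2}\ge\frac{G^2\sum_{t<T}Y_t^2-2|G|T}{(1+|G|)^2}\ge\sum_{t\le T}Y_t^2-5 .$$
The expert that always predicts zero covers these systems. Thus $T^{O(1)}$ experts suffice, and the regret is $O(\log T)$.

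For the lower bound it suffices to treat $n=2$, since adding unobserved coordinates gives a degenerate system of any larger dimension. Let $Y_1=\varepsilon$, let $Y_2,\dots,Y_T$ be independent fair signs, and let the later terms be zero. Every algorithm has expected error at least $T-1$.

Since $Y(\pm2\varepsilon)=\varepsilon\pm2\varepsilon Y_2+O(\varepsilon^2)$, for small $\varepsilon$ the polynomial $Y(z)$ has a real zero $x$ with $0<|x|\le2\varepsilon$. By (15) and Parseval's identity, the corresponding degenerate system has error at most $x^2|Y|^2\le4\varepsilon^2T$. Let $\varepsilon\to0$. ∎

On fair signs, the average error of an algorithm with bounded forecasts has lower limit at least $1$, by the martingale law of large numbers. Together with Theorem 8 and the system $G=0$, this gives the entry $1$ in the table of the Introduction.

Applying Lemma 10 directly to $S_n(K)$ would give regret $O(n^2\log(KT))$. To obtain a bound linear in $n$, we use experts that depend only on the $2n+1$ free coefficients of $(a,p)$ and on a starting time $\tau$.

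Put $\Lambda=8KT^3$ and $m=T-\tau>n$. Let $P=I-\Delta'(\Delta\Delta')^{-1}\Delta$ be the projection of $\mathbb R^m$ onto $\ker\Delta$, which has dimension $n$. Define
$$\tilde\Sigma=(I-P)\Sigma_m(I-P)+\Lambda P,\qquad\text{so that}\qquad\tilde\Sigma^{-1}=\Delta'\Gamma_{m-n}(p)^{-1}\Delta+P/\Lambda. \tag{16}$$
The second formula follows from $\Delta\Sigma_m\Delta'=\Gamma_{m-n}(p)$. The expert $(\tau,a,p)$ predicts zero up to time $\tau$. It then forecasts the remaining $m$ observations by the conditional means of $N(0,\tilde\Sigma)$. For $\tau\ge T-n$, it predicts zero throughout.

**Lemma 11 (Delayed Start).** *For every $L\in S_n(K)$ and $Y\in[-1,1]^T$, there is $\tau$ such that the clipped expert $(\tau,a,p)$ has total error at most $E(L,T)+Cn\log\Lambda$.*

*Proof.* Let $\Sigma^0_t$ and $Q^0_t$ refer to $L$ started from $\phi_0=0$. Then $Q_t^0\le Q_t$, and $Q^0_t$ is non-decreasing. Since $\operatorname{Var}X_t\le2+tK$, bounding the norm by the trace gives
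$$I\le\Sigma^0_{2T}\le\Sigma_{2T}\le(\Lambda/T)I .$$
In particular, $I\le\tilde\Sigma\le\Lambda I$. Put $Q_*=Q^0_T$ and $N=3n\log\Lambda$.

We use the following fact twice. If two matrices between $I$ and $\Lambda I$ differ by a matrix of rank at most $j$, then the ratio of their determinants is at most $\Lambda^j$.

First, for the system at rest, the covariance of $(X_{T+1},\dots,X_{2T})$ given $X_{\le T}$ differs from $\Sigma_T^0$ by a matrix of rank at most $n$. Hence
$$\sum_{t\le T}\log\frac{Q_*}{Q_t^0}\le\sum_{t\le T}\log\frac{Q^0_{T+t}}{Q^0_t}\le N. \tag{17}$$

Second, (16) is unchanged if $\Sigma_m$ is replaced by $\Sigma_m^0$. So $\tilde\Sigma-\Sigma^0_m$ has rank at most $2n$, and
$$\Sigma_m^0\le(1+1/T)(I-P)\Sigma^0_m(I-P)+(1+T)P\Sigma_m^0P\le(1+1/T)\tilde\Sigma .$$
The conditional variances $\tilde Q_k$ of $\tilde\Sigma$ therefore satisfy $(1+1/T)\tilde Q_k\ge Q_k^0$. Writing $\log_+$ for the positive part of the logarithm, we obtain
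$$\sum_{k\le m}\log_+\frac{\tilde Q_k}{Q_*}\le\sum_{k\le m}\log\frac{(1+1/T)\tilde Q_k}{Q^0_k}\le1+2n\log\Lambda\le N. \tag{18}$$

We now choose $\tau$. Let $\tau_0=\lceil2N\rceil$. If $\tau_0\ge T$, the zero expert suffices. Otherwise, monotonicity and (17) give $\log(Q_*/Q^0_t)\le N/t\le1/2$ for $\tau_0<t\le T$. On this range, the numbers $\varepsilon_t=Q_*/Q_t^0-1$ are non-negative and non-increasing, and their sum is at most $2N$.

Let $\tau\in[\tau_0,T]$ maximize $\sum_{\tau_0<t\le\tau}(e_t^2-1)$. The maximum is non-negative, so the error of the expert up to time $\tau$ is at most
$$\tau\le\tau_0+\sum_{t\le\tau}e_t^2. \tag{19}$$
If $\tau\ge T-n$, the remaining error is at most $n$, and we are done. Otherwise, note that by maximality all partial sums $\sum_{\tau<t\le s}(e_t^2-1)$ are non-positive. Summation by parts gives
$$\sum_{\tau<t\le T}\varepsilon_te_t^2\le\sum_{\tau<t\le T}\varepsilon_t\le2N. \tag{20}$$

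Let $\tilde e_k$ and $\bar e_k$ be the errors of the expert at time $\tau+k$ before and after clipping. Since $\bar e_k^2\le\min\{4,\tilde e_k^2\}$ and $1-1/u\le\log u$, we have
$$\bar e_k^2\le Q_*\frac{\tilde e_k^2}{\tilde Q_k}+4\log_+\frac{\tilde Q_k}{Q_*}.$$
Sum over $k$, and apply (1), (16), (3) and (18):
$$\sum_{k\le m}\bar e_k^2\le Q_*\sum_{\tau<t\le T}\frac{e_t^2}{Q_t}+\frac{Q_*T}\Lambda+4N\le\sum_{\tau<t\le T}(1+\varepsilon_t)e_t^2+1+4N .$$
By (19) and (20), the total error is at most $E(L,T)+8N+2$. ∎

*Proof of Theorem 9.* Fix $\tau<T-n$, and let $(a,p)$ range over the pairs that arise from $S_n(K)$. Since $I\le\tilde\Sigma\le\Lambda I$, the weights of the expert $(\tau,a,p)$ are at most $\sqrt\Lambda$. The entries of $\det(\Delta\Delta')^2\,\tilde\Sigma$ are polynomials of degree $O(T)$ in $(a,p)$. By Cramer's rule, the weights are rational of degree $O(T^2)$.

Apply Lemma 10 with $d=2n+1$ for each $\tau$, and add the zero expert. This gives $(KT)^{O(n)}$ experts. Lemma 11 and the bound for exponential weights then give the upper bound.

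For the lower bound, let $m=\min\{T,\lfloor n\log_2K/56\rfloor\}$, which is at least $2$. Let $Y_1=1$, let $Y_2,\dots,Y_m$ be independent fair signs, and let the later terms be zero. Every algorithm has expected error at least $m-1$.

Apply Lemma 2 with $\delta=1/4$ and $|Y|^2=m$. Using $n-2\ge n/3$ and $m\le n2^{m/n}$, we find
$$\|W\|\le2^{18}n^2m^4\,2^{24m/n}\le(8n)^6\,2^{28m/n}\le K .$$
Thus $L_W\in S_n(K)$, and $E(L_W,T)\le1+3m/8+24$. The expected regret is at least $5m/8-26$, which implies the stated bound. ∎

## 7 Conclusions

Each filter in $\mathcal K_n$ forgets exponentially, yet the class cannot be learned on-line once $n\ge2$. In dimension two, its advantage on white data is determined by the nearest real zero of the data's generating function. From dimension three on, the process noise alone is enough to interpolate the data. Our examples use noise covariances that are exponentially large in $T/n$. Theorem 9 shows that, for contractive systems of fixed dimension, linear regret requires this.

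The algorithm of Section 6 uses $(KT)^{O(n)}$ experts, and we do not know whether its regret can be attained efficiently. We have also not determined the sharp dependence on $T$ for small $K$, or the analogue of Theorem 4 for data that are not white.
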